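# Matching Bounds for Noisy Permutation Channels with Feedback Before the Permutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *noisy permutation channel*, a discrete memoryless channel (DMC) is followed by a uniformly random permutation. We ask how many messages can be sent when the encoder observes the DMC outputs causally, before they are permuted. Let the channel matrix have rank $d+1\ge2$, and let $n$ be the blocklength and $\epsilon$ the average error probability. For every such DMC, zero entries included, a code with noiseless feedback has at most $\binom{n+d}{d}/(1-\epsilon)$ messages, and order $n^d$ is achievable for each fixed $\epsilon$. The logarithmic feedback capacity is therefore $d$, with a strong converse. For strictly positive matrices, where the capacity without feedback is $d/2$, we show that the optimal size of a code with $k$ adaptive rounds is
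$$\frac1{1-\epsilon}\Big(\frac{n}{\ln(e/\epsilon)}\Big)^{d(1-2^{-k})}$$
up to factors depending only on the channel, uniformly in $n$, $k$ and $\epsilon\in[e^{1-n},1)$. For these matrices we also find the order of the optimal code size, at fixed $\epsilon$, when the feedback passes through an arbitrary DMC. Finally, for the binary symmetric channel (BSC) with noiseless feedback and fixed $\epsilon$, we show that the optimal code size is an explicit multiple of $n$ plus $O(\sqrt n)$.

## I. Introduction

The noisy permutation channel of Makur [1] passes $n$ symbols through a DMC $W$ and delivers the results in a uniformly random order. Only the histogram of the noisy symbols reaches the decoder. The number of messages is thus polynomial in $n$, and rates are normalized by $\log n$.

The model describes multipath networks and storage in a pool of molecules. In both, errors may occur at a stage that the sender can monitor. A sender may overhear its first hop before the packets are reordered. A writer may inspect a synthesized batch before it is mixed into the pool. A wrong symbol cannot be withdrawn, but later symbols can compensate for its effect on the histogram.

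Earlier coding theorems treat encoders that do not adapt. Write $d=\mathsf{rank}(W)-1$. Makur [1] showed that rate $d/2$ is achievable. Tang and Polyanskiy [2] proved that it is optimal for strictly positive $W$, and solved several channels with zeros. Feng et al. [3] approached the finite-blocklength converse through the minimax meta-converse, with a Bayes mixture over divergence covering centers. Lower bounds followed in [4]. For strictly positive $W$ and fixed $\epsilon$, the recent work [5] gives $\log M^*(n,\epsilon)=\frac d2\log n+O(1)$, with explicit bounds on the constant term. Feedback has been studied in two related settings: identification over the noiseless permutation channel, with whole received blocks fed back [6], and the grabbag channel, which has a finite store [7].

The analysis in [3] starts by exchanging the DMC and the permutation, which removes the sequence between them from the problem. We ask what that sequence is worth to the encoder. Feedback does not increase the capacity of a DMC [8], but we will see that it can double the capacity here. The difficulty lies in the converse. Counting histograms gives only the exponent $|\mathcal Y|-1$. When $d<|\mathcal Y|-1$, the histogram moves as a martingale in the remaining directions, and the encoder may influence its variance. Controlled martingales can concentrate on one point far more than sums of independent variables can [9], so local limit theorems do not exclude further gains. To our knowledge, the problem has not been treated before.

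Our contributions are the following.

- We show that $\binom{n+d}{d}$ times one fixed Bayes mixture dominates the histogram law of every adaptive encoder. Together with a steering scheme, this gives feedback capacity $d$ and a strong converse for every DMC of rank at least two (Theorem 1).
- For strictly positive $W$, we determine the optimal size of $k$-round codes within constant factors, uniformly in $n$, $k$ and $\epsilon\ge e^{1-n}$ (Theorem 2). Each further round halves the gap to the feedback capacity. The case $k=1$ recovers the order found in [5].
- For strictly positive $W$, we determine the capacity under any discrete memoryless feedback link. Only the part of the output that the encoder learns without error increases it (Theorem 3).
- For the BSC with noiseless feedback and fixed $\epsilon$, we find the exact leading constant of the optimal code size (Theorem 4).

Section II describes the model, and Section III presents the general bounds. Section IV treats the BSC, and Section V evaluates the resulting formula. Section VI concludes. The longer proofs are in the appendices.

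### A. Notation

The alphabets $\mathcal X$ and $\mathcal Y$ are finite. We write $W_x=W(\cdot|x)$, and $\mathcal P_W$ for the convex hull of these rows. Its affine dimension is $d=\mathsf{rank}(W)-1$, and we assume $d\ge1$. The matrix $W$ is *strictly positive* if $w=\min_{x,y}W(y|x)>0$.

Let $e_y$ be the unit vector at $y$, and let $\mathcal T_n$ be the set of $m\in\mathbb Z_+^{\mathcal Y}$ whose entries sum to $n$. The multinomial law on $\mathcal T_n$ with parameter $p$ is $\mathsf{Mult}_{n,p}$. For $\xi\in\mathbb R_+^{\mathcal Y}$, put $\mathsf{Poi}_\xi(m)=\prod_y e^{-\xi_y}\xi_y^{m_y}/m_y!$. Throughout,
$$L=\ln(e/\epsilon)\ge1,\qquad 2^{-\infty}=0 .$$
Unless stated otherwise, the constants $c,C,C_1,\dots$ are positive and depend only on $W$. The relation $f\asymp g$ means $cg\le f\le Cg$.

## II. System Model and Preliminaries

### A. Noisy Permutation Channels with Feedback

The input $X_t$ produces $Y_t\sim W_{X_t}$, and the encoder may observe $Y_t$. After $n$ uses, the decoder receives a uniformly random permutation of $Y^n$. This is equivalent to receiving the histogram $N_n$, where
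$$N_t=e_{Y_1}+\dots+e_{Y_t}.$$
The feedback is taken before the permutation. Symbolwise feedback taken after it would not be causal, as noted in [6].

A *policy* chooses each $X_t$ as a function of $Y^{t-1}$. A *$k$-round policy* divides the block into at most $k$ consecutive rounds. At the start of each round it chooses the length of the round and all its inputs, as functions of the earlier outputs. Thus $k=1$ means no feedback, and $k=\infty$ (or any $k\ge n$) means symbolwise feedback.

### B. Codes

A $k$-round code with $M$ messages consists of a $k$-round policy for each message $u$ and of disjoint decoding sets $D_u\subset\mathcal T_n$. Let $P_u$ be the output law under message $u$. The average error probability is $P_e=\frac1M\sum_uP_u[N_n\notin D_u]$. Randomization, private or shared, does not reduce $P_e$, since its best realization can be fixed.

For $\epsilon\in(0,1)$, let $M_k^*(n,\epsilon)$ be the largest $M$ with $P_e\le\epsilon$. The $\epsilon$-capacity with $k$ rounds is
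$$C_\epsilon^{(k)}=\liminf_{n\to\infty}\frac{\ln M_k^*(n,\epsilon)}{\ln n}.$$

## III. Bounds for Noisy Permutation Channels with Feedback

Subsection III-A gives the inequality behind our general converses. Subsection III-B collects three auxiliary bounds, and Subsection III-C states the main results.

### A. A Bayes Mixture That Dominates Every Policy

Let $\mathcal K$ be a compact convex set of distributions on $\mathcal Y$, of affine dimension $d$. Let $dp$ be the uniform probability measure on $\mathcal K$. For $n\ge0$ and $m\in\mathcal T_n$, define
$$Q_n(m)=\int_{\mathcal K}\mathsf{Mult}_{n,p}(m)\,dp,\qquad h(m)=\binom{n+d}{d}Q_n(m). \tag{1}$$
Put $h(m)=0$ if $m$ has a negative entry.

**Proposition 1.** *Suppose that the conditional law of each $Y_t$ given the past lies in $\mathcal K$. Then $\mathbb E\,h(m-N_t)\le h(m)$ for all $t$ and $m$. In particular,*
$$\mathbb P[N_n=m]\le\binom{n+d}{d}Q_n(m)\qquad\text{for all }m\in\mathcal T_n. \tag{2}$$

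Proposition 1 is proved in Appendix A, and it also holds for $d=0$. It supplies an auxiliary distribution for the meta-converse [10]. Mixtures of i.i.d. laws play this role in [2], [3] and [5]. The new point is that the uniform mixture dominates adaptive encoders pointwise, with an exact constant and with no positivity assumption.

### B. Auxiliary Bounds

The first lemma is a pointwise form of the comparison with i.i.d. outputs due to Tang and Polyanskiy [2, Theorem 2]. We prove the form we need in Appendix B.

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be independent, with laws $p_1,\dots,p_n$ whose entries are all at least $w'>0$. Put $\bar p=\frac1n\sum_tp_t$. Then $\mathbb P[N_n=m]\le C_0\,\mathsf{Mult}_{n,\bar p}(m)$ for all $m$, where $C_0$ depends only on $w'$ and $|\mathcal Y|$.*

For strictly positive $W$, let $\mathcal B$ be the Euclidean ball of radius $w/4$ about the origin in the $d$-dimensional space spanned by the differences $W_x-W_{x'}$. Every point of $\mathcal P_W+\mathcal B$ is a distribution with entries at least $w/2$. The next lemma quantifies the loss of control during a long round.

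**Lemma 2.** *Let $W$ be strictly positive, and define $h$ using $\mathcal K=\mathcal P_W+\mathcal B$. Fix integers $b,s\ge1$, inputs $x_1,\dots,x_b$ and $\eta\in(0,1]$. Let $V$ be uniform on $\eta\mathcal B$. Given $V$, let $Y_1,\dots,Y_b$ be independent with laws $W_{x_t}+V$. There is a constant $C_1\ge1$, depending only on $W$, such that for all $m\in\mathcal T_{b+s}$,*
$$\mathbb E\,h(m-N_b)\le\min\Big\{1,\frac{C_1s}{b\eta}\Big\}^d\,h(m).$$

Lemma 2 is proved in Appendix C. The last lemma is the basis of our codes.

**Lemma 3.** *For every $W$ there are a map $T:\mathcal Y\to\mathbb R^d$ and constants $A\ge1$ and $c_0>0$ with the following property. Let $n\ge4AL$, $k\in\mathbb N\cup\{\infty\}$ and $\sigma=2AL\,(n/L)^{2^{-k}}$. For every $a\in\mathbb R^d$ with $\|a\|_\infty\le c_0n$, some $k$-round policy satisfies*
$$\mathbb P\Big[\Big\|\sum_{t=1}^nT(Y_t)-a\Big\|_\infty>\frac\sigma4\Big]\le\epsilon .$$

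Lemma 3 is proved in Appendix D. The sum in it is a function of $N_n$, so the decoder can compute it. Each round cancels the error left by the previous one, in the spirit of write-and-verify storage [11]. Doubly exponential schedules of the kind we use are familiar from batched bandits [12].

### C. Main Results

**Theorem 1.** *For every DMC of rank $d+1\ge2$, all $n\ge1$, all $k\in\mathbb N\cup\{\infty\}$ and all $\epsilon\in(0,1)$,*
$$\frac{c}{1-\epsilon}\Big(\frac nL\Big)^{d(1-2^{-k})}\le M_k^*(n,\epsilon)\le\frac1{1-\epsilon}\binom{n+d}{d}. \tag{3}$$

*Proof.* Apply (2) with $\mathcal K=\mathcal P_W$. The decoding sets are disjoint, so
$$M(1-\epsilon)\le\sum_uP_u[N_n\in D_u]\le\sum_{m\in\mathcal T_n}h(m)=\binom{n+d}{d}.$$

For the lower bound, first let $\epsilon\le1/2$. If $n<4AL$, one message suffices, provided $c$ is small. Otherwise, take the points of $\sigma\mathbb Z^d\cap[0,c_0n]^d$ as targets in Lemma 3, and decode to the nearest target. There are at least $(c_0n/\sigma)^d$ targets, which is the required order.

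For $\epsilon>1/2$, start from such a code with error probability at most $1/2$ and $M_0$ messages. Add messages with empty decoding sets until there are $\lfloor M_0/(2(1-\epsilon))\rfloor\ge M_0/(4(1-\epsilon))$ in all. The success probability remains at least $1-\epsilon$. Since $\ln(2e)\le2L$, the bound follows. $\square$

**Corollary 1.** *For every DMC of rank at least two and every $\epsilon\in(0,1)$,*
$$C^{(\infty)}_\epsilon=\mathsf{rank}(W)-1 .$$
*More precisely, $\ln M^*_\infty(n,\epsilon)=d\ln n+O(1)$ for fixed $\epsilon$.*

*Remark 1.* The integer part of the upper bound in (3) is attained by the noiseless channel on $d+1$ letters. Hence no channel of rank $d+1$, even with feedback, carries more messages than that channel, at any $n$ and $\epsilon$. Without feedback, capacity depends on the pattern of zeros in $W$ [2, Theorem 3]. With symbolwise feedback, only the rank matters.

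For strictly positive matrices, the lower bound in (3) is tight in all three parameters. The proof is in Appendix E.

**Theorem 2.** *Let $W$ be strictly positive, of rank $d+1\ge2$. Uniformly in $n\ge1$, $k\in\mathbb N\cup\{\infty\}$ and $\epsilon\in[e^{1-n},1)$,*
$$M_k^*(n,\epsilon)\asymp\frac1{1-\epsilon}\Big(\frac n{\ln(e/\epsilon)}\Big)^{d(1-2^{-k})}. \tag{4}$$

**Corollary 2.** *Let $W$ be strictly positive, of rank $d+1\ge2$.*

1. *$C^{(k)}_\epsilon=d(1-2^{-k})$ for all $k$ and all $\epsilon\in(0,1)$.*
2. *$M^*_\infty(n,\epsilon)\asymp M^*_1(n,\epsilon)^2$, uniformly for $e^{1-n}\le\epsilon\le1/2$.*
3. *For fixed $\epsilon$, the ratio $M^*_{k_n}(n,\epsilon)/M^*_\infty(n,\epsilon)$ stays bounded away from zero if and only if $k_n\ge\log_2\ln n-O(1)$.*

*Proof.* The first two claims are read off from (4). The ratio in the third is of order $(n/L)^{-d2^{-k_n}}$. $\square$

*Remark 2.* The converse in Theorem 2 allows the round lengths to depend on the message and on past outputs, whereas our codes use a fixed schedule. Strict positivity cannot simply be dropped: the noiseless channel reaches order $n^d$ in one round.

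We next ask what the encoder needs to see. Suppose it observes, symbol by symbol, only $Z_t\sim F(\cdot|Y_t)$, where $F$ is a DMC with finite output alphabet. Let $M_F^*(n,\epsilon)$ be the corresponding optimal code size.

Call distinct $y,y'$ *adjacent* if $F(z|y)F(z|y')>0$ for some $z$. Let $\phi(y)$ be the connected component of $y$ in this graph. Then $Z_t$ determines $\phi(Y_t)$. Let $d_F+1$ be the rank of the channel $W_\phi$ from $X$ to $\phi(Y)$.

**Theorem 3.** *Let $W$ be strictly positive, of rank $d+1\ge2$. For every $F$ and every fixed $\epsilon\in(0,1)$,*
$$M_F^*(n,\epsilon)=\Theta\big(n^{(d+d_F)/2}\big),$$
*with constants depending on $W$, $F$ and $\epsilon$.*

Theorem 3 is proved in Appendix F.

*Remark 3.* If $F$ is strictly positive, or is an erasure channel with positive erasure probability, then $d_F=0$ and feedback does not increase capacity. If $F$ reports a deterministic function of the output, each dimension of $\mathcal P_W$ that survives in the report adds $1/2$ to the capacity.

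## IV. Explicit Bounds for BSC Permutation Channels

Consider the BSC with crossover probability $\delta\in(0,1/2)$ and noiseless symbolwise feedback. The decoder sees $S_n$, where $S_t=Y_1+\dots+Y_t$. Put
$$\rho=\frac{\delta}{1-\delta},\qquad\zeta=2\sqrt{\delta(1-\delta)}<1 .$$
The following lemma shows that a decoding set of size $i$ costs an error probability of essentially $\rho^i$.

**Lemma 4.**

*(a) For every policy and every set $D$ of $i\ge0$ integers, $\mathbb P[S_n\notin D]\ge\rho^i-\zeta^n$.*

*(b) Let $D$ consist of $i\ge1$ consecutive integers. Suppose its midpoint lies in $[\delta n,(1-\delta)n]$, at distance $\Delta$ from the nearer endpoint. Then some policy has $\mathbb P[S_n\notin D]\le\rho^i+e^{-2\Delta^2/n}$.*

Lemma 4 is proved in Appendix G. Part (a) reduces to the optimality of timid play in a favorable game, an idea due to Ross [14].

Let $\psi$ be the piecewise linear function on $[0,\infty)$ with $\psi(i)=\rho^i$ at the integers. It is convex and strictly decreasing. Define
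$$\kappa_\delta(\epsilon)=\psi^{-1}(\epsilon)=i_0+\frac{\rho^{i_0}-\epsilon}{\rho^{i_0}-\rho^{i_0+1}},\qquad i_0=\Big\lfloor\frac{\ln\epsilon}{\ln\rho}\Big\rfloor. \tag{5}$$

**Theorem 4.** *For fixed $\delta\in(0,1/2)$ and $\epsilon\in(0,1)$,*
$$M^*_\infty(n,\epsilon)=\frac{1-2\delta}{\kappa_\delta(\epsilon)}\,n+O(\sqrt n). \tag{6}$$

*Proof.* Write $\kappa=\kappa_\delta(\epsilon)$ and $\gamma=\rho^{i_0}-\rho^{i_0+1}$. By convexity,
$$\psi(x)\ge\epsilon-\gamma(x-\kappa),\quad\text{with equality on }[i_0,i_0+1]. \tag{7}$$
Let $I$ be the set of integers in $[\delta n,(1-\delta)n]$, so that $|I|=(1-2\delta)n+O(1)$.

*Converse.* Suppose an integer $j\notin I$ is at distance $\Delta$ from this interval. The Azuma–Hoeffding inequality gives $\mathbb P[S_n=j]\le e^{-2\Delta^2/n}$ under every policy. Since the decoding sets are disjoint,
$$\sum_uP_u[S_n\in D_u\setminus I]=O(\sqrt n).$$
Also $M\zeta^n=o(1)$ by Theorem 1. Applying Lemma 4(a) to each $D_u\cap I$, and then (7), we obtain
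$$M\epsilon\ge\sum_u\psi(|D_u\cap I|)-O(\sqrt n)\ge M\epsilon-\gamma(|I|-M\kappa)-O(\sqrt n).$$
Hence $M\le|I|/\kappa+O(\sqrt n)$.

*Achievability.* Let $M=\lfloor|I|/\kappa-C'\sqrt n\rfloor$, with $C'$ to be chosen. For large $n$ we have $i_0\le|I|/M\le i_0+1$. We can therefore partition $I$ into $M$ intervals of sizes $i_0$ and $i_0+1$. An empty interval has error probability $1=\rho^0$.

The midpoints of the nonempty intervals are at least one apart. So the terms $e^{-2\Delta^2/n}$ in Lemma 4(b) sum to at most $C''\sqrt n$, with $C''$ absolute. By the equality case of (7), the error probabilities sum to at most
$$M\epsilon-\gamma(|I|-M\kappa)+C''\sqrt n .$$
This is at most $M\epsilon$ when $C'=C''/(\gamma\kappa)$. $\square$

*Remark 4.* The upper bounds in [3] grow as $\delta$ decreases, although the capacity does not depend on $\delta$. With feedback, (6) gives the exact leading dependence on $\delta$. As $\epsilon\to0$, the coefficient of $n$ is asymptotic to $(1-2\delta)\ln\frac{1-\delta}{\delta}\big/\ln\frac1\epsilon$.

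## V. Numerical Results

The table evaluates (5) and the coefficient in (6) at the four parameter pairs plotted in [3].

| $\delta$ | $\epsilon$ | $\kappa_\delta(\epsilon)$ | $\lim_n M^*_\infty(n,\epsilon)/n$ |
|---|---|---|---|
| 0.11 | $10^{-3}$ | 3.54 | 0.221 |
| 0.11 | $10^{-4}$ | 4.65 | 0.168 |
| 0.22 | $10^{-3}$ | 5.61 | 0.100 |
| 0.22 | $10^{-4}$ | 7.41 | 0.076 |

Lemma 4(b) also gives explicit codes of moderate length. Take $n=1000$ and $\delta=0.11$, and use the 165 intervals $\{169+4j,\dots,172+4j\}$ for $0\le j\le164$. Every midpoint has $\Delta\ge60$. Each message therefore has error probability at most $\rho^4+e^{-7.2}<10^{-3}$.

## VI. Conclusion

An encoder that observes the noisy symbols before they are permuted has logarithmic capacity $\mathsf{rank}(W)-1$, whatever the pattern of zeros in $W$. For strictly positive matrices and $e^{1-n}\le\epsilon\le1/2$, such feedback squares the optimal code size up to constants. For these matrices we also determined how the gain depends on the number of rounds and on the feedback link.

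Two questions remain open. For matrices with zeros and finite $k$, the two sides of (3) differ in order, and we have not determined $C^{(k)}_\epsilon$. Beyond the BSC, we have no general formula for the leading constant of $M^*_\infty(n,\epsilon)$.

## Appendix A: Proof of Proposition 1

The cone $\Gamma=\{tp:t\ge0,\ p\in\mathcal K\}$ is convex and spans a space of dimension $d+1$. Normalize Lebesgue measure on that space so that $d\xi=(t^d/d!)\,dt\,dp$ for $\xi=tp\in\Gamma$. For $m\in\mathcal T_n$ we have $\mathsf{Poi}_{tp}(m)=e^{-t}\frac{t^n}{n!}\mathsf{Mult}_{n,p}(m)$. Integrating over $t$ gives
$$h(m)=\int_\Gamma\mathsf{Poi}_\xi(m)\,d\xi .$$

Fix $p\in\mathcal K$ and $a>0$. Since $\Gamma$ is a convex cone, $\Gamma+ap\subset\Gamma$. By translation invariance of $d\xi$ and the convolution rule for Poisson laws,
$$
\begin{aligned}
h(m)&\ge\int_\Gamma\mathsf{Poi}_{\xi+ap}(m)\,d\xi=\sum_{m'}\mathsf{Poi}_{ap}(m')\,h(m-m')\\
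&\ge e^{-a}\Big(h(m)+a\sum_yp(y)h(m-e_y)\Big).
\end{aligned}
$$
The last step keeps only the terms $m'=0$ and $m'=e_y$. Thus $\sum_yp(y)h(m-e_y)\le\frac{e^a-1}{a}h(m)$. Letting $a\to0$ yields
$$\sum_yp(y)\,h(m-e_y)\le h(m)\qquad\text{for all }p\in\mathcal K .$$
This also holds when $m$ has a negative entry, since both sides then vanish. Hence $h(m-N_t)$ is a supermartingale, which proves the first claim.

If $m\in\mathcal T_n$, the entries of $m-N_n$ sum to zero. Since $h(0)=1$, we get $h(m-N_n)=1\{N_n=m\}$, and (2) follows. $\square$

## Appendix B: Proof of Lemma 1

Fix $m\in\mathcal T_n$, and put
$$\hat p=m/n,\qquad z_y=\hat p(y)/\bar p(y),\qquad a_t=\sum_yp_t(y)z_y .$$
The $a_t$ have average one, so $\prod_ta_t\le1$. Let $\mathbb P'$ be the product law with marginals $p_t'(y)=p_t(y)z_y/a_t$. Write $z^m=\prod_{y:m_y>0}z_y^{m_y}$. Then
$$z^m\,\mathbb P[N_n=m]=\mathbb P'[N_n=m]\prod_ta_t,\qquad z^m\,\mathsf{Mult}_{n,\bar p}(m)=\mathsf{Mult}_{n,\hat p}(m).$$
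It therefore suffices to bound $\mathbb P'[N_n=m]/\mathsf{Mult}_{n,\hat p}(m)$.

Since $w'\le p_t(y)/\bar p(y)\le1/w'$, we have $a_t\le1/w'$ and $p_t'\ge\theta\hat p$, where $\theta=(w')^2$. Under $\mathbb P'$, each symbol can thus be drawn from $\hat p$ with probability $\theta$, and from a residual law otherwise. Conditioning on these choices and on the residual symbols gives
$$\mathbb P'[N_n=m]\le\mathbb E\max_{m'}\mathsf{Mult}_{J,\hat p}(m'),\qquad J\sim\mathsf{bin}(n,\theta).$$

Let $\mu(a)=\max_ie^{-a}a^i/i!$. For integer $a$, the maximum is attained at $i=a$. By Stirling's formula, $c_1^{-1}\le\mu(a)\sqrt{1+a}\le c_1$ for all $a\ge0$, with $c_1$ absolute. Writing multinomial laws as conditioned Poisson laws gives
$$\mathsf{Mult}_{J,\hat p}(m')\le\frac{\prod_y\mu(J\hat p(y))}{\mu(J)},\qquad\mathsf{Mult}_{n,\hat p}(m)=\frac{\prod_y\mu(n\hat p(y))}{\mu(n)}.$$
Put $q=|\mathcal Y|$. Because $\frac{1+n\hat p(y)}{1+J\hat p(y)}\le\frac{1+n}{1+J}$, the ratio of these two quantities is at most $c_1^{2q+2}\big(\frac{1+n}{1+J}\big)^q$. Finally,
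$$\mathbb E\frac1{(1+J)^q}\le\mathbb E\frac{q!}{(J+1)\cdots(J+q)}\le\frac{q!\,\theta^{-q}}{(n+1)\cdots(n+q)} .$$
So $C_0=c_1^{2q+2}\,q!\,\theta^{-q}$ suffices. $\square$

## Appendix C: Proof of Lemma 2

Each $W_{x_t}+V$ lies in $\mathcal K$, so Proposition 1 gives $\mathbb E\,h(m-N_b)\le h(m)$.

For the other bound, put $n=b+s$. By (1),
$$\mathbb E\,h(m-N_b)=\binom{s+d}{d}\int_{\mathcal K}\mathbb E\,\mathsf{Mult}_{s,p}(m-N_b)\,dp .$$
Given $p$ and $V$, the inner expectation is the probability that $n$ independent symbols have histogram $m$. Their laws lie in $\mathcal K$ and have average
$$\bar p=\frac1n\Big(\sum_{t=1}^bW_{x_t}+sp\Big)+\frac bnV\in\mathcal K .$$
By Lemma 1 with $w'=w/2$, this probability is at most $C_0\mathsf{Mult}_{n,\bar p}(m)$.

For fixed $p$, the point $\bar p$ is uniform on a translate of $(b\eta/n)\mathcal B$ contained in $\mathcal K$. Its density with respect to the uniform probability on $\mathcal K$ is at most $(n/(b\eta))^d\,\mathrm{vol}(\mathcal K)/\mathrm{vol}(\mathcal B)$. Hence
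$$\mathbb E\,h(m-N_b)\le C_0\frac{\mathrm{vol}(\mathcal K)}{\mathrm{vol}(\mathcal B)}\binom{s+d}{d}\Big(\frac n{b\eta}\Big)^dQ_n(m).$$
The lemma follows from $Q_n(m)\le d!\,n^{-d}h(m)$ and $d!\binom{s+d}{d}\le(d+1)^ds^d$. $\square$

## Appendix D: Proof of Lemma 3

Let $r=d+1$, and label $r$ inputs with linearly independent rows as $1,\dots,r$. By linear independence there are functions $T_1,\dots,T_d$ on $\mathcal Y$ such that
$$\sum_yW(y|x)T_i(y)=1\{x=i\}-\frac1r,\qquad 1\le x\le r .$$
The function $T_r=-(T_1+\dots+T_d)$ satisfies the same identity with $i=r$. Take $T=(T_1,\dots,T_d)$, and let $U_t\in\mathbb R^r$ have coordinates $\sum_{t'\le t}T_i(Y_{t'})$. These coordinates sum to zero.

Let $B$ bound $\max T_i-\min T_i$ for all $i$, and set
$$B'=1+B\sqrt{2+\ln r},\qquad A=(4rB')^2,\qquad c_0=\frac1{2rd}.$$
Extend the target $a$ by an $r$th coordinate so that its coordinates sum to zero. Then $\|a\|_\infty\le n/(2r)$.

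*The schedule.* Let $K=\min\{k,\lfloor\log_4(n/(AL))\rfloor\}\ge1$. Define $\omega\ge1$ by $n=AL\,4^K\omega^{2^K}$, and put
$$\sigma_j=AL\,4^j\omega^{2^j},\qquad0\le j\le K .$$
If $K=k$, then $\omega\le(n/L)^{2^{-k}}$. Otherwise $\omega<2$. In both cases $\sigma_0\le\sigma$. For $j\ge1$,
$$\sigma_j\ge4\sigma_{j-1},\qquad\sigma_{j-1}^2=AL\,4^{j-2}\sigma_j\ge AjL\sigma_j/4. \tag{8}$$
Put $s_0=0$, and $s_j=\lceil\sigma_j\rceil$ for $j\ge1$, so that $s_K=n$. The rounds are run in the order $j=K,\dots,1$. Round $j$ has length $b_j=s_j-s_{j-1}$, and $\sigma_j/2\le b_j\le2\sigma_j$.

*The policy.* Let $E_j=a-U_{n-s_j}$ be the remaining error when $j$ rounds are left. We aim to maintain
$$\|E_j\|_\infty\le\frac{\sigma_j}{2r}, \tag{9}$$
which holds for $j=K$.

Given (9), the vector with coordinates $b_j/r+E_{j,i}$ is nonnegative and sums to $b_j$. Round it to a nonnegative integer vector $(n_1,\dots,n_r)$ with the same sum, changing each coordinate by at most one. In round $j$, send each letter $i$ exactly $n_i$ times. If (9) fails, send arbitrary inputs.

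The expected increment of $U$ over the round has coordinates $n_i-b_j/r$, so it is within one of $E_j$ in each coordinate. Put $\Lambda_j=\ln(2^{j+1}r/\epsilon)\le(2+\ln r)jL$. By Hoeffding's inequality and a union bound, with conditional probability at least $1-\epsilon2^{-j}$,
$$\|E_{j-1}\|_\infty\le1+B\sqrt{\sigma_j\Lambda_j}\le B'\sqrt{jL\sigma_j}\le\frac{2B'}{\sqrt A}\,\sigma_{j-1}=\frac{\sigma_{j-1}}{2r}.$$
The third inequality uses (8). The failure probabilities sum to less than $\epsilon$. Outside the failure event, $\|a-U_n\|_\infty\le\sigma_0/(2r)\le\sigma/4$. $\square$

## Appendix E: Proof of Theorem 2

The lower bound is in Theorem 1. For the upper bound we may assume that $k$ is finite, because $M^*_\infty=M^*_k$ for $k\ge n$, and $L\le n$. Define $h$ as in Lemma 2.

*Step 1: An auxiliary law.* Fix an integer $\lambda$ with $1\le\lambda\le n$. Given a $k$-round policy, stop it after $n-\lambda$ symbols, shortening its current round if necessary. Label its rounds $k,k-1,\dots$ in the order in which they occur. Define a law $\tilde P$ on $\mathcal Y^n$ as follows.

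- In the round with label $j$ and length $b$, draw a fresh $V$ uniformly from $\eta\mathcal B$, where $\eta=\min\{1,\sqrt{\lambda2^{-j}/b}\}$. Generate the outputs of the round independently from $W_{x_t}+V$.
- Draw $p$ uniformly from $\mathcal K$, and generate the last $\lambda$ outputs i.i.d. from $p$.

*Step 2: The auxiliary law is spread out.* Put $C_2=\sqrt2\,C_1$, and define
$$\alpha_0=d,\qquad\alpha_j=\alpha_{j-1}\big(C_22^{j/2}\big)^{2^{1-j}}.$$
This sequence is increasing and bounded by $4dC_2^2$. We claim that for every $n\ge\lambda$ and every policy with at most $j$ rounds on the first $n-\lambda$ symbols, labeled downward from $j$,
$$\tilde P[N_n=m]\le\Big[\frac{\alpha_j}\lambda\Big(\frac\lambda n\Big)^{2^{-j}}\Big]^dh(m). \tag{10}$$

If $n=\lambda$, which is forced when $j=0$, the left side equals $Q_\lambda(m)\le(d/\lambda)^dh(m)$. So (10) holds.

Otherwise we use induction on $j$. The first round has a deterministic length $b\ge1$ and deterministic inputs. Put $s=n-b\ge\lambda$ and $\theta=2^{1-j}\le1$. Given the outputs of this round, the rest is an instance of the same construction, with $j-1$ rounds and length $s$. Hence
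$$\tilde P[N_n=m]\le\Big[\frac{\alpha_{j-1}}\lambda\Big(\frac\lambda s\Big)^\theta\Big]^d\,\tilde{\mathbb E}\,h(m-N_b). \tag{11}$$
Next we check that
$$\min\Big\{1,\frac{C_1s}{b\eta}\Big\}\le\frac{C_22^{j/2}s}{\sqrt{n\lambda}}. \tag{12}$$
If $b\le s$, then $n\lambda\le2s^2$, and the right side is at least one. If $b>s$, then $b>\lambda$ and $b\ge n/2$. In that case $b\eta=\sqrt{b\lambda2^{-j}}\ge\sqrt{n\lambda2^{-j}/2}$, and (12) follows.

The left side of (12) is at most one, so it is at most its own $\theta$th power. Lemma 2 therefore gives
$$\tilde{\mathbb E}\,h(m-N_b)\le\Big(\frac{C_22^{j/2}s}{\sqrt{n\lambda}}\Big)^{d\theta}h(m).$$
When this is substituted into (11), the powers of $s$ cancel, and we obtain (10).

Now apply the construction to each message of a code, keeping the decoding sets. Let $\tilde P_e$ be the resulting average error probability. Summing (10) over the disjoint decoding sets gives
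$$M(1-\tilde P_e)\le C_3\,(n/\lambda)^{d(1-2^{-k})}, \tag{13}$$
where $C_3$ depends only on $W$.

*Step 3: Comparison with the true law.* Let $P$ be the true output law of the policy. The ratio $\tilde P/P$ has one factor for each round and one for the last $\lambda$ symbols. The factor for round $j$ is
$$G_j=\mathbb E_V\prod_t\Big(1+\frac{V(y_t)}{W(y_t|x_t)}\Big).$$
We have $\mathbb EV=0$, $|V(y)|/W(y|x)\le\eta/4$ and $b\eta^2\le\lambda2^{-j}$. Jensen's inequality and the bound $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ give $G_j\ge e^{-\lambda2^{-j}}$. Conditionally on the earlier rounds, Jensen's inequality also gives
$$\mathbb E_PG_j^2\le\mathbb E_V\prod_t\Big(1+\sum_y\frac{V(y)^2}{W(y|x_t)}\Big)\le e^{b\eta^2}\le e^{\lambda2^{-j}}.$$
The last factor lies between $(w/2)^\lambda$ and $w^{-\lambda}$, and it has conditional mean one. Its conditional second moment is thus at most $w^{-\lambda}$. Combining the factors, by successive conditioning in the case of the second moment, we get
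$$\tilde P\ge\Big(\frac w{2e}\Big)^\lambda P,\qquad\mathbb E_P\big[(\tilde P/P)^2\big]\le e^{\beta\lambda},\quad\text{where }\beta=\ln\frac ew\ge1. \tag{14}$$

*Step 4: Choice of $\lambda$.* Let the code have $P_e\le\epsilon$.

If $L<3+\beta$, take $\lambda=1$. The first bound in (14) gives $1-\tilde P_e\ge\frac w{2e}(1-\epsilon)$. Since $L$ is bounded in this case, (13) proves the theorem.

If $L\ge3+\beta$, take $\lambda=\lfloor(L-3)/\beta\rfloor$. Then $1\le\lambda\le L\le n$ and $L\le(3+2\beta)\lambda$. The Cauchy–Schwarz inequality and (14) give $\tilde P_e\le\sqrt{\epsilon e^{\beta\lambda}}\le1/e$. Again (13) proves the theorem. $\square$

## Appendix F: Proof of Theorem 3

In this appendix, constants may depend on $W$, $F$ and $\epsilon$, and $n$ is large.

*Achievability.* Put $s=\lceil\sqrt n\rceil$, and split the message into two parts.

Send the first part in the first $n-s$ symbols, using Lemma 3 with $k=1$ and error probability $\epsilon/2$. This needs no feedback and has accuracy $O(\sqrt n)$. The last $s$ symbols change $\sum_tT(Y_t)$ by only $O(\sqrt n)$. Targets spaced by a large multiple of $\sqrt n$ can therefore be decoded from $N_n$, whatever is sent in the last $s$ positions. There are $\Theta(n^{d/2})$ such targets.

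If $d_F\ge1$, send the second part by modulo precoding, as for known interference [13]. Apply Lemma 3 to $W_\phi$ with length $s$, $k=\infty$ and error probability $\epsilon/2$. This gives a map $T'$ and constants $\sigma'$ and $c_0'$. Put $K=\lfloor c_0's/\sigma'\rfloor$.

The encoder knows $U'_t=\sum_{t'\le t}T'(\phi(Y_{t'}))$ at all times. To send $v\in\{0,\dots,K-1\}^{d_F}$, it steers the last $s$ symbols to the target $a\in[0,K\sigma')^{d_F}$ for which
$$U'_{n-s}+a\equiv\sigma'v\pmod{K\sigma'}$$
in each coordinate. The decoder recovers $v$ by rounding $U'_n/\sigma'$ and reducing modulo $K$. This multiplies the number of messages by $K^{d_F}=\Theta(n^{d_F/2})$.

*Converse.* Let $\phi$ also denote the linear map that adds the coordinates of a vector within each component. Put $g=\dim\ker\phi$. Discard feedback letters that never occur, and let $\theta$ be $w$ times the smallest positive entry of $F$.

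Given the past, each feedback letter has probability at least $\theta$. Let $\mathcal G$ be the event that every feedback letter occurs at least $\theta n/2$ times. Then $\mathbb P[\mathcal G]\to1$, uniformly over policies.

Given $Z^n$, the inputs are fixed and the $Y_t$ are independent. Moreover, $\mathbb P[Y_t=y\,|\,Z^n]\ge\theta$ whenever $F(Z_t|y)>0$. We claim that on $\mathcal G$,
$$\max_m\mathbb P[N_n=m\,|\,Z^n]\le Cn^{-g/2}. \tag{15}$$
This is trivial if $g=0$. Otherwise, take a spanning forest of the adjacency graph, which has $g$ edges. To each edge $\{y,y'\}$ assign $\lfloor\theta n/(2g)\rfloor$ times $t$ with $F(Z_t|y)F(Z_t|y')>0$. On $\mathcal G$, this can be done with disjoint sets of times for different edges.

At each assigned time, $Y_t$ can be generated as a fair choice between $y$ and $y'$ with probability $2\theta$, and from a residual law otherwise. Let $J_1,\dots,J_g$ count the fair choices on the edges. Condition on everything except the outcomes of these choices. The $g$ vectors $e_y-e_{y'}$ are linearly independent, so every value of $N_n$ then has probability at most $\prod_i(1+J_i)^{-1/2}$. The $J_i$ are independent binomial variables with $\mathbb E(1+J_i)^{-1}=O(1/n)$. This proves (15).

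Both $\mathcal G$ and $\phi N_n$ are determined by $Z^n$. Let $h_\phi$ be the function (1) for $\mathcal P_{W_\phi}$. By (15) and Proposition 1,
$$\mathbb P[N_n=m,\ \mathcal G]\le Cn^{-g/2}\,h_\phi(\phi m). \tag{16}$$

Let $\mathcal V$ be the row space of $W$. The martingale $N_t-\sum_{t'\le t}W_{X_{t'}}$ has mean squared norm at most $n$ at time $n$. Let $\mathcal A$ be the set of $m\in\mathcal T_n$ within distance $2\sqrt{n/(1-\epsilon)}$ of $\mathcal V$. By Chebyshev's inequality, $\mathbb P[N_n\notin\mathcal A]\le(1-\epsilon)/4$.

We now count the points of $\mathcal A$ with a given image under $\phi$. Their differences lie in $\ker\phi$, have norm $O(n)$, and are within $O(\sqrt n)$ of $\mathcal V$. On $\ker\phi$, the distances to $\mathcal V$ and to $\mathcal V\cap\ker\phi$ are seminorms with the same null space, so they are equivalent. Also $\dim(\mathcal V\cap\ker\phi)=d-d_F$, since $\phi$ maps $\mathcal V$ onto the row space of $W_\phi$.

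The points thus lie in a $g$-dimensional box with $d-d_F$ sides of length $O(n)$ and the other sides of length $O(\sqrt n)$. They are at least one apart, so there are $O(n^{(g+d-d_F)/2})$ of them.

For large $n$ we have $\mathbb P[\mathcal G^c]\le(1-\epsilon)/4$. Summing (16) over the decoding sets gives
$$\frac{M(1-\epsilon)}2\le Cn^{-g/2}\sum_{m\in\mathcal A}h_\phi(\phi m)=O\Big(n^{(d-d_F)/2}\binom{n+d_F}{d_F}\Big)=O\big(n^{(d+d_F)/2}\big).\qquad\square$$

## Appendix G: Proof of Lemma 4

*Part (a).* Consider a walk that starts at $i\ge0$ and moves by $+1$ with probability $1-\delta$, and by $-1$ otherwise. Let $G_t(i)$ be the probability that it reaches $0$ within $t$ steps. This is nondecreasing in $t$ and nonincreasing in $i$.

For $1\le j\le i$, the walk reaches $\{i-j,i+j\}$ after at least one step, and no later than it reaches $0$. It arrives at $i-j$ first with probability $\rho^j/(1+\rho^j)\le\delta$. The strong Markov property and monotonicity give
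$$G_{t+1}(i)\le\delta\,G_t(i-j)+(1-\delta)\,G_t(i+j). \tag{17}$$

We show by induction on $t$ that $\mathbb P[S_t\notin D]\ge G_t(|D|)$ for every finite $D\subset\mathbb Z$. This is clear if $t=0$ or if $D$ is empty. Suppose $D$ has $i$ elements, forming $j\ge1$ maximal runs of consecutive integers. Then
$$D^-=D\cap(D-1)\quad\text{and}\quad D^+=D\cup(D-1)$$
have $i-j$ and $i+j$ elements, respectively.

If $S_t\notin D^+$, then $S_{t+1}\notin D$. If $S_t\in D^+\setminus D^-$, then $S_{t+1}\notin D$ with conditional probability at least $\delta$, whatever the input. Hence
$$\mathbb P[S_{t+1}\notin D]\ge\delta\,\mathbb P[S_t\notin D^-]+(1-\delta)\,\mathbb P[S_t\notin D^+]\ge G_{t+1}(i),$$
by the induction hypothesis and (17).

The walk reaches $0$ eventually with probability $\rho^i$. Let $R$ be its position at time $n$. The probability that it first reaches $0$ after time $n$ is at most
$$\mathbb E\big[\rho^R\,1\{R>0\}\big]\le\mathbb E\,\rho^{R/2}=\rho^{i/2}\zeta^n .$$
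Thus $G_n(i)\ge\rho^i-\zeta^n$.

*Part (b).* Let $a$ be the midpoint of $D$, and put $H_t=2(S_t-a)+n-t$. This is an integer, and $H_{t+1}-H_t=2Y_{t+1}-1$. Send $1$ when $H_t\le0$, and $0$ otherwise.

Then $R_t=|H_t|$ is a Markov chain. From $0$ it moves to $1$. From any other state it moves down with probability $1-\delta$ and up with probability $\delta$. It starts at $R_0=(1-2\delta)n-2\Delta$. We have $R_n\equiv i+1\pmod2$, and $S_n\notin D$ exactly when $R_n\ge i+1$.

The chain is reversible with respect to
$$\nu(0)=1-\rho,\qquad\nu(j)=(1-\rho^2)\rho^{j-1}\quad(j\ge1).$$
This measure gives mass one to each parity class, and mass $\rho^i$ to $\{i+1,i+3,\dots\}$.

Couple a chain started at $0$ with one started from the even part of $\nu$, so that they move together once they meet. They always have the same parity, so they never cross. A chain started at $0$ is therefore at least $i+1$ with probability at most $\rho^i$, at every time of the same parity as $i+1$.

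Let $\tau$ be the first time that $R_t=0$. On $\{\tau\le n\}$ we have $n-\tau\equiv i+1\pmod 2$, so the strong Markov property gives
$$\mathbb P[S_n\notin D]\le\rho^i+\mathbb P[\tau>n].$$
Before time $\tau$, the steps of $R_t$ are i.i.d. with mean $-(1-2\delta)$. The event $\tau>n$ requires the sum of $n$ such steps to exceed its mean by more than $2\Delta$. By Hoeffding's inequality, $\mathbb P[\tau>n]\le e^{-2\Delta^2/n}$. $\square$

## References

[1] A. Makur, "Coding theorems for noisy permutation channels," *IEEE Trans. Inf. Theory*, vol. 66, no. 11, 2020.

[2] J. Tang and Y. Polyanskiy, "Capacity of noisy permutation channels," *IEEE Trans. Inf. Theory*, vol. 69, no. 7, 2023.

[3] L. Feng, B. Wang, G. Lv, X. Li, L. Wang, and Y. Jin, "New upper bounds for noisy permutation channels," arXiv:2406.15031, 2024.

[4] L. Feng, X. Li, G. Lv, and Y. Jin, "New channel coding lower bounds for noisy permutation channels," arXiv:2412.06497, 2024.

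[5] L. Feng, G. Lv, X. Li, and Y. Jin, "Volume-refined achievability and converse approximations for noisy permutation channels," arXiv:2605.25699, 2026.

[6] A. Sarkar and B. K. Dey, "Identification over permutation channels," arXiv:2405.09309, 2024.

[7] J. Chen and Y. Sakai, "The asymptotic capacity of the grabbag channel with and without feedback," arXiv:2611.24700, 2026.

[8] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, no. 3, 1956.

[9] O. Gurel-Gurevich, Y. Peres, and O. Zeitouni, "Localization for controlled random walks and martingales," *Electron. Commun. Probab.*, vol. 19, 2014.

[10] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[11] L. A. Lastras-Montaño, M. Franceschini, T. Mittelholzer, and M. Sharma, "Rewritable storage channels," in *Proc. ISITA*, 2008.

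[12] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, vol. 44, no. 2, 2016.

[13] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, 2005.

[14] S. M. Ross, "Dynamic programming and gambling models," *Adv. Appl. Probab.*, vol. 6, no. 3, 1974.
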